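# Horizon-free and minimax finite-sample identification of switched linear systems with arbitrary or restricted switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how accurately one mode of an $n$-dimensional switched linear system can be identified from a single trajectory with a measured deterministic switching signal. Suppose that the mode is visited $M$ times and that the state transition matrices have norm at most $b$. The available error bound for the least-squares (LS) estimator grows with the total length of the experiment. We show that this dependence can be removed, and that for $M\ge n^2$ the worst-case LS error has exact order $\sqrt{n\ln(bM)/M}$. The logarithm is present even for a fixed four-mode system that is marginally stable under arbitrary switching. We then construct a correction of the LS estimator whose error, at a fixed confidence level, has order $\sqrt{n/M}+n\ln(2nb)/M$. For Gaussian noise with an unknown covariance, this rate is minimax optimal whenever $M\ge n\ln^2 n$. Hence, after a burn-in period, neither the switching parameters nor the presence of unstable modes affects the achievable rate.

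## I. INTRODUCTION

Finite-sample guarantees for identifying a linear system from one trajectory are well developed. The LS estimator is nearly optimal for marginally stable systems [2], [3]. It is optimal for asymptotically stable ones [4], for which instance-specific rates are also available [5].

For switched systems with measured states and modes, most results assume that the switching signal is i.i.d. or Markov [6]–[8]. The recent work [9] covers nonlinear modes under i.i.d. switching and a drift condition. These results do not apply to signals that are designed in advance, such as those with a dwell time constraint.

Deterministic switching was analyzed by Shi, Mazhar and De Schutter [1], whose bounds are, to our knowledge, the best available in this setting. For a mode with $M$ visits and failure probability $\delta$, their main theorem gives an LS error of order

$$\sqrt{\frac{n\ln \operatorname{tr}\Gamma+n\ln(1/\delta)}{M}},\tag{1}$$

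where $\Gamma$ is the Gramian of the system. Under marginal stability, $\operatorname{tr}\Gamma$ can grow linearly with the horizon $N$, so (1) gives no guarantee for a rarely visited mode. With unstable modes, $\operatorname{tr}\Gamma$ can also grow exponentially with the window length $h$ of an average dwell time constraint, which produces a factor $\sqrt h$. The logarithm comes from the self-normalized martingale inequality [10]. It persists in recent refinements [11], and for general regressors in dimension at least two, no nontrivial scale-invariant version of that inequality exists [12].

This work separates the terms in (1) that are due to the analysis, those that are due to the LS estimator, and those that no estimator can avoid. The contributions are the following.

- The Gramian in (1) is replaced by a local Gramian, whose trace is at most $nb^2M$ for every horizon, and $n\ln(1/\delta)$ is replaced by $\ln(1/\delta)$ (Theorem III.1).
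- A corrected LS estimator is shown to have error $O\big(\sqrt{(n+\ln(1/\delta))/M}+n\ln(2nb)/M\big)$. This is the main result (Theorem IV.1 and Corollary IV.1).
- Matching lower bounds are proved for the LS estimator when $M\ge n^2$, and for all estimators when $M\ge n\ln^2n$ (Theorems VI.1 and VI.2). In particular, the LS estimator is not rate optimal under switching.

The correction has the form of online debiasing, introduced in [13] and developed with preconditioning in [14]. Those works aim at asymptotic normality in general adaptive regression, at the price of an inflated variance. Our weights follow a different recursion, which uses the fresh noise in each state to keep this inflation bounded by a constant.

### Notation

We write $[k]=\{1,\dots,k\}$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$, and $\|v\|_H^2\triangleq v^\top Hv$. Symmetric matrices are compared in the semidefinite order. The symbols $C,c$ denote positive constants that depend only on the noise parameter $\sigma$ below and may change between occurrences. In hypotheses, $C$ is sufficiently large.

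We fix a $1/2$-net $\mathcal V$ of the unit sphere of $\mathbb R^n$ with $|\mathcal V|\le5^n$. It satisfies $\|B\|\le2\max_{v\in\mathcal V}\|Bv\|$ for every matrix $B$ with $n$ columns [15].

## II. Problem formulation

The system is

$$x_{t+1}=A_{w_t}x_t+e_t,\qquad t=0,\dots,N-1,\tag{2}$$

where $x_t\in\mathbb R^n$, and both $x_0$ and the signal $w_t\in[s]$ are deterministic. The states and the signal are measured. The noise vectors are independent and satisfy

$$\mathbb E(e_te_t^\top)\ge I,\qquad \mathbb E\exp(v^\top e_t)\le\exp(\sigma^2\|v\|^2/2)\quad\text{for all }v.\tag{3}$$

The noise model of [1] is the case $\sigma=1$.

Let $A_{(j:k)}\triangleq A_{w_j}\cdots A_{w_k}$ for $j\ge k$, and $A_{(j:k)}\triangleq I$ for $j<k$. The Gramian is $\Gamma_t\triangleq\sum_{r=0}^{t-1}A_{(t-1:r+1)}A_{(t-1:r+1)}^\top$.

**Definition II.1.** A number $b\ge1$ is a *transient bound* if $\|A_{(j:k)}\|\le b$ for all $0\le k\le j\le N-1$.

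Fix a mode $i$, and let $\mathcal T_i=\{t_1<\dots<t_M\}$ be the set of $t\in[N-1]$ with $w_t=i$. Put

$$z_k\triangleq x_{t_k},\qquad \xi_k\triangleq e_{t_k},\qquad \eta_k\triangleq e_{t_k-1}.$$

Let $Z,E,F$ be the $M\times n$ matrices with rows $z_k^\top,\xi_k^\top,\eta_k^\top$, respectively. Write $X_k\triangleq\sum_{j\le k}z_jz_j^\top$ and $X\triangleq X_M$. The LS estimator is $\hat A_i=(\sum_kx_{t_k+1}z_k^\top)X^\dagger$. When $X$ is invertible,

$$\hat A_i-A_i=E^\top ZX^{-1}.\tag{4}$$

Throughout, $\delta\in(0,1)$ and $p\triangleq n+\ln(1/\delta)$.

**Remark II.1.** Both estimators in this work are unchanged when all states are multiplied by a nonzero scalar. Thus the normalization in (3) does not require the noise level to be known.

## III. Preliminary error bound

Only two noise vectors per visit play an active role: $\eta_k$ excites the regressor, and $\xi_k$ perturbs the response. We condition on all the others. To this end, let $\mathcal U\triangleq\{t_k-1,\,t_k:k\in[M]\}$, and define the *local Gramian* and its trace by

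$$\bar\Gamma\triangleq\frac1M\sum_{t\in\mathcal T_i}\ \sum_{r\in\mathcal U,\ r<t}A_{(t-1:r+1)}A_{(t-1:r+1)}^\top,\qquad g\triangleq\operatorname{tr}\bar\Gamma .$$

The inner sum for $t=t_k$ contains the identity and has at most $2k-1$ terms. Therefore

$$n\le g\le\min\Big\{nb^2M,\ \max_{t\in\mathcal T_i}\operatorname{tr}\Gamma_t\Big\}.\tag{5}$$

Let $\mathcal G$ be the $\sigma$-field generated by $\{e_r:r\notin\mathcal U\}$, and let $\mathcal F_t$ be generated by $\mathcal G$ and $\{e_r:r<t\}$. Then $x_t$ is $\mathcal F_t$-measurable, and $e_r$ is independent of $\mathcal F_r$ for every $r\in\mathcal U$. Decompose $Z=Z^0+Z^1$, where row $k$ of $Z^1$ is the transpose of $\sum_{r\in\mathcal U,\,r<t_k}A_{(t_k-1:r+1)}e_r$. The matrix $Z^0$ may be arbitrarily large, but it is $\mathcal G$-measurable.

**Lemma III.1.** Let $D\triangleq n\ln(2g)+\ln(1/\delta)$ and $R\triangleq C_1gp$, where $C_1\ge1$ is a suitable constant. If $M\ge CD$, then with probability at least $1-\delta$,

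$$\|Z^1\|^2\le RM,\qquad\|E\|^2\le CM,\qquad X\ge\frac M4I,\qquad\|E^\top ZX^{-1/2}\|^2\le CD.$$

*Proof.* Note that $p\le2D$. Put $Y=Z-F=Z^0+Y^1$. Row $k$ of $Y$ is $\mathcal F_{t_k-1}$-measurable. We use six events, each with failure probability at most $\delta/6$.

First, fix a unit vector $v$. Entry $k$ of $Z^1v$ is sub-Gaussian with variance proxy $\sigma^2\gamma_k$, where

$$\gamma_k=\sum_{r\in\mathcal U,\,r<t_k}\|A_{(t_k-1:r+1)}\|_F^2,\qquad \sum_k\gamma_k=Mg.$$

Hence $\mathbb E\exp\big((Z^1v)_k^2/(4\sigma^2\gamma_k)\big)\le\sqrt2$, and convexity gives $\mathbb E\exp\big(\|Z^1v\|^2/(4\sigma^2Mg)\big)\le\sqrt2$. The same holds for $Y^1$, whose rows contain one noise term fewer. Markov's inequality and a union bound over $\mathcal V$ yield

$$\|Z^1\|^2\le RM,\qquad\|Y^1\|^2\le RM.\tag{6}$$

Second, $E$ and $F$ each have independent sub-Gaussian rows. Bernstein's inequality on a net, as in [15, Theorem 5.39], shows that $E^\top E$ and $F^\top F$ are within $C(\sqrt{Mp}+p)$ of their means in norm. Thus $\|E\|^2\le CM$ and $F^\top F\ge\frac34MI$.

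Third, we use the self-normalized inequality [10, Theorem 1], conditionally on $\mathcal G$. For a fixed matrix $V>0$ and a unit vector $u$, it gives, with probability at least $1-\delta'$,

$$\|Z^\top Eu\|^2_{(V+Z^\top Z)^{-1}}\le\sigma^2\Big(\ln\frac{\det(V+Z^\top Z)}{\det V}+2\ln\frac1{\delta'}\Big).\tag{7}$$

The same statement holds for the pair $(Y,F)$. Choose the $\mathcal G$-measurable matrix $V=MI+R^{-1}(Z^0)^\top Z^0$. On the event (6),

$$Z^\top Z\le2RV,\qquad V\le3MI+2Z^\top Z,$$

and likewise with $Y$ in place of $Z$. The log-determinant in (7) is therefore at most $n\ln(1+2R)$. This is at most $CD$, since $n\le g$ and $n\ln(p/n)\le\ln(1/\delta)$. Taking $\delta'=5^{-n}\delta/6$ and a union bound over $u\in\mathcal V$, we obtain for all unit vectors $v$

$$\|E^\top Zv\|^2\le CD(\|Zv\|^2+M),\qquad\|F^\top Yv\|^2\le CD(\|Yv\|^2+M).\tag{8}$$

Finally, we expand the square as in [3]. The second inequality in (8) gives $2|v^\top F^\top Yv|\le\frac14(\|Yv\|^2+M)+4CD$. Hence

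$$\|Zv\|^2=\|Yv\|^2+2v^\top F^\top Yv+\|Fv\|^2\ge\frac M2-4CD\ge\frac M4.$$

The first inequality in (8) then becomes $\|E^\top Zv\|^2\le5CD\,v^\top Xv$. ∎

**Theorem III.1.** If $M\ge CD$, then with probability at least $1-\delta$,

$$\|\hat A_i-A_i\|\le C\sqrt{\frac{n\ln(2g)+\ln(1/\delta)}M}.\tag{9}$$

In particular, if $M\ge C(n\ln(2nb)+\ln(1/\delta))$, then with the same probability,

$$\|\hat A_i-A_i\|\le C\sqrt{\frac{n\ln(2bM)+\ln(1/\delta)}M}.\tag{10}$$

*Proof.* The first bound follows from (4) and Lemma III.1. For the second, (5) and $n\le M$ give $\ln(2g)\le2\ln(2bM)=2\ln(2nb)+2\ln(M/n)$. The assumption on $M$ thus implies $M\ge CD$. ∎

The bound (10) and its sample size requirement do not involve $N$, $x_0$, or the number of modes. Under a uniform transient bound, the LS estimate of a mode is therefore consistent as $M\to\infty$, however sparse the visits are.

**Remark III.1.** In [1, Theorem III.1], the Gramian is evaluated at the last visit $t_M$. Since $\Gamma_t$ need not increase under switching, that statement should be read with $\max_{t\in\mathcal T_i}\operatorname{tr}\Gamma_t$. Case 2 in the proof of Theorem VI.1, where $\Gamma_{t_M}=I$, shows that the last visit does not suffice. With this reading, (5) shows that (9) is never worse than (1), up to a constant.

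## IV. Error bound for a corrected estimator

We now remove the logarithm from the leading term. The estimator has one parameter $d\in(0,M]$. Put

$$m\triangleq\lfloor M/2\rfloor,\qquad\varepsilon\triangleq d/M,\qquad\rho\triangleq\big(e^{d/(4n)}-1\big)^{-1},$$

and define $H_k\triangleq\varepsilon(X_{k-1}+\rho X)$ for $m<k\le M+1$. Starting from $B_m=0$, compute for $k=m+1,\dots,M$

$$a_k=\frac1{1+z_k^\top H_k^{-1}z_k},\qquad q_k=a_kB_{k-1}^\top H_k^{-1}z_k,\qquad B_k=B_{k-1}+a_kI-z_kq_k^\top.\tag{11}$$

Sums over $k$ in this section run from $m+1$ to $M$. The corrected estimator is

$$\tilde A_i\triangleq\hat A_i+\frac1\alpha\sum_k\big(x_{t_k+1}-\hat A_iz_k\big)q_k^\top,\qquad\alpha\triangleq\sum_ka_k.\tag{12}$$

If $X$ is singular, set $\tilde A_i=\hat A_i$. The estimator uses only the transitions of mode $i$. With rank-one updates of $H_k^{-1}$, it takes $O(Mn^2+n^3)$ arithmetic operations.

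Since $B_M=\alpha I-\sum_kz_kq_k^\top$, the error is

$$\tilde A_i-A_i=\frac1\alpha\Big[\sum_k\xi_kq_k^\top+(\hat A_i-A_i)B_M\Big].\tag{13}$$

In [13], [14], the analogue of $B_k$ starts at the identity and is driven towards zero. In (11) it starts at zero, and the identity is supplied gradually. In the spirit of Blackwell's approachability argument [16], we show that a quadratic potential of $B_k$ has bounded drift. The next lemma provides this drift uniformly in the conditional mean of the state.

**Lemma IV.1.** There are constants $c_2,C_2>0$ with the following property. Let $\eta$ satisfy (3), and fix $y,\pi\in\mathbb R^n$ and $H\ge\sigma^2nI$. Define

$$z=y+\eta,\qquad a=\frac1{1+\|z\|^2_{H^{-1}}},\qquad\Delta=2a\|\pi\|-\frac a4(\pi^\top z)^2.$$

If $\theta>0$ and $\theta\|\pi\|\le c_2$, then $\mathbb Ee^{\theta\Delta}\le e^{C_2\theta}$.

*Proof.* Let $\bar a=1/(1+\|y\|^2_{H^{-1}})$ and $\omega=\|\eta\|^2_{H^{-1}}$. Then $\mathbb E\omega\le1$, and the triangle inequality gives

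$$\frac{\bar a}{2(1+\omega)}\le a\le2(1+\omega)\bar a.$$

In particular, $\mathbb Ea\le4\bar a$.

By (3), the second moment of $\pi^\top z$ is at least $(\pi^\top y)^2+\|\pi\|^2$, and its fourth moment is at most $C\big((\pi^\top y)^2+\|\pi\|^2\big)^2$. The Paley–Zygmund inequality gives $\mathbb P\big((\pi^\top z)^2\ge\|\pi\|^2/2\big)\ge2c_0$ for a constant $c_0\in(0,1/2]$. Markov's inequality gives $\mathbb P(1+\omega>2/c_0)\le c_0$. With $c_2=c_0/32$, it follows that

$$\mathbb P\Big(\frac a4(\pi^\top z)^2\ge c_2\bar a\|\pi\|^2\Big)\ge c_0.$$

For $0\le x\le1$ and $x'\ge0$, we have

$$e^{x-x'}\le e^x-1+e^{-x'}\le1+2x-\tfrac12\min\{1,x'\}.$$

Applying this to the two terms of $\theta\Delta$ gives

$$\mathbb Ee^{\theta\Delta}\le1+16\theta\bar a\|\pi\|-\frac{c_0}2\min\{1,\ c_2\theta\bar a\|\pi\|^2\}.$$

If the minimum equals $1$, the right-hand side is at most $1$, because $16c_2=c_0/2$. Otherwise it equals $1+\theta\bar a\big(16\|\pi\|-c_0c_2\|\pi\|^2/2\big)$, which is at most $1+C_2\theta$. ∎

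**Theorem IV.1.** If $C\big(n\ln(2gM)+\ln(1/\delta)\big)\le d\le M$, then with probability at least $1-\delta$,

$$\|\tilde A_i-A_i\|\le C\left(\sqrt{\frac{n+\ln(1/\delta)}M}+\frac dM\right).\tag{14}$$

*Proof.* Apply Lemma III.1 with failure probability $\delta/4$. Its proof holds for any subset of the visits. Apply it again to the first $m\ge M/3$ visits, whose local Gramian has trace at most $3g$. Thus the event $\Omega=\{X_m\ge MI/12\}$ also has probability at least $1-\delta/4$.

*Step 1: the normalization.* Put $\ell_k=z_k^\top H_k^{-1}z_k$. We have

$$H_{k+1}=H_k+\varepsilon z_kz_k^\top,\qquad H_{m+1}\ge\varepsilon\rho X,\qquad H_{M+1}=\varepsilon(1+\rho)X.$$

The usual telescoping of determinants [17] gives

$$\sum_k\ln(1+\varepsilon\ell_k)=\ln\frac{\det H_{M+1}}{\det H_{m+1}}\le n\ln(1+1/\rho)=\frac d4.$$

Since $1-a_k\le\ell_k/(1+\varepsilon\ell_k)\le\varepsilon^{-1}\ln(1+\varepsilon\ell_k)$, we obtain

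$$\alpha\ge M-m-M/4\ge M/4.\tag{15}$$

*Step 2: an adapted version of the recursion.* The matrix $H_k$ depends on future noise through $\rho X$. Define

$$H_k'=\varepsilon\big(X_{k-1}+\rho(Z^0)^\top Z^0\big).$$

On $\Omega$, both $H_k$ and $H_k'$ are at least $(d/12)I\ge\sigma^2nI$. On this event, let $a_k',q_k',B_k'$ be given by (11) with $H_k'$ in place of $H_k$. Outside $\Omega$, set $q_k'=0$. The event $\Omega$ and the matrices $H_k'$, $B_{k-1}'$ are $\mathcal F_{t_k-1}$-measurable, while $q_k'$ is $\mathcal F_{t_k}$-measurable.

Work on $\Omega$, fix $v\in\mathcal V$, and put

$$\beta_k=B_k'v,\qquad\pi_k=(H_k')^{-1}\beta_{k-1},\qquad\phi_k=\|\beta_k\|^2_{(H_{k+1}')^{-1}}.$$

Then $v^\top q_k'=a_k'\pi_k^\top z_k$ and $\beta_k=\beta_{k-1}+a_k'\big(v-(\pi_k^\top z_k)z_k\big)$. Since $H_{k+1}'\ge H_k'$,

$$\begin{aligned}\phi_k-\phi_{k-1}&\le2a_k'\big(\pi_k^\top v-(\pi_k^\top z_k)^2\big)+(a_k')^2\big\|v-(\pi_k^\top z_k)z_k\big\|^2_{(H_k')^{-1}}\\&\le2a_k'\|\pi_k\|-\tfrac12a_k'(\pi_k^\top z_k)^2+36/d.\end{aligned}$$

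The second line uses $\|x+x'\|^2\le3\|x\|^2+\frac32\|x'\|^2$ and $a_k'\|z_k\|^2_{(H_k')^{-1}}\le1$. Define

$$\Psi_k=\phi_k+\frac14\sum_{j=m+1}^k(v^\top q_j')^2.$$

Then $\Psi_m=0$, and, as $d\ge36$,

$$\Psi_k-\Psi_{k-1}\le1+2a_k'\|\pi_k\|-\tfrac14a_k'(\pi_k^\top z_k)^2.$$

Let $K=C_2+2$ and $\theta=c_2\sqrt{d/(12KM)}$. While $\Psi_{k-1}\le KM$, we have $\|\pi_k\|^2\le12\phi_{k-1}/d\le12KM/d$, and so $\theta\|\pi_k\|\le c_2$. Apply Lemma IV.1 conditionally on $\mathcal F_{t_k-1}$, with $\eta=\eta_k$. It shows that

$$\exp\big(\theta[\Psi_k-(C_2+1)(k-m)]\big),$$

stopped when $\Psi_k$ first exceeds $KM$, is a supermartingale. Hence this level is exceeded with probability at most $e^{-\theta M}\le e^{-cd}$. By the assumption on $d$ and a union bound over $\mathcal V$, the following holds on $\Omega$ outside an event of probability $\delta/4$:

$$\max_k\|(H_{k+1}')^{-1/2}B_k'\|^2\le4KM,\qquad\max_{v\in\mathcal V}\sum_k(v^\top q_k')^2\le4KM.\tag{16}$$

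Next, $\xi_k$ is independent of $\mathcal F_{t_k}$. For $u,v\in\mathcal V$ and $\theta'=\sqrt{p/M}$, condition (3) therefore gives

$$\mathbb E\exp\Big(\theta'\sum_k(u^\top\xi_k)(v^\top q_k')-\frac{(\theta'\sigma)^2}2\sum_k(v^\top q_k')^2\Big)\le1.$$

Combine Markov's inequality for these $25^n$ pairs with (16). Outside a further event of probability $\delta/4$,

$$\Big\|\sum_k\xi_k(q_k')^\top\Big\|\le C\sqrt{Mp}.\tag{17}$$

*Step 3: comparison of the two recursions.* The remaining argument is deterministic on the intersection of the above events. For every $v$,

$$\big|\|v\|_{H_k}-\|v\|_{H_k'}\big|\le\sqrt{\varepsilon\rho}\,\|Z^1v\|\le\vartheta\|v\|_{H_k},\qquad\vartheta\triangleq\sqrt{12\rho R}.$$

We have $\rho\le2e^{-d/(4n)}$ and $R\le C_1gM$, so the assumption on $d$ ensures $\vartheta\le M^{-2}$. Consequently,

$$\|H_k^{1/2}(H_k')^{-1}H_k^{1/2}-I\|\le C\vartheta,\qquad|a_k-a_k'|\le C\vartheta a_k.$$

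It follows that $\Theta_k\triangleq a_kI-a_k'H_k^{1/2}(H_k')^{-1}H_k^{1/2}$ has norm at most $C\vartheta a_k$. Put

$$f_k=H_k^{-1/2}z_k,\qquad P_k=H_k^{-1/2}B_{k-1}',\qquad G_k=H_k^{-1/2}(B_{k-1}-B_{k-1}').$$

By (16), $\|P_k\|\le C\sqrt M$ for $m<k\le M+1$. Subtracting the two recursions gives

$$\begin{aligned}(q_k-q_k')^\top&=a_kf_k^\top G_k+f_k^\top\Theta_kP_k,\\H_k^{-1/2}(B_k-B_k')&=(I-a_kf_kf_k^\top)G_k-f_kf_k^\top\Theta_kP_k+(a_k-a_k')H_k^{-1/2}.\end{aligned}$$

Because $a_k=1/(1+\|f_k\|^2)$, each of $\|I-a_kf_kf_k^\top\|$, $a_k\|f_k\|$ and $a_k\|f_k\|^2$ is at most $1$. Using $H_{k+1}\ge H_k\ge I$, we get $\|G_{k+1}\|\le\|G_k\|+C\vartheta\sqrt M$. Since $G_{m+1}=0$, both $\|G_k\|$ and $\|q_k-q_k'\|$ are at most $C\vartheta M^{3/2}\le CM^{-1/2}$. Hence

$$\Big\|\sum_k\xi_k(q_k-q_k')^\top\Big\|\le\|E\|\Big(\sum_k\|q_k-q_k'\|^2\Big)^{1/2}\le C\sqrt M,\tag{18}$$

and

$$\|X^{-1/2}B_M\|=\sqrt{\varepsilon(1+\rho)}\,\|P_{M+1}+G_{M+1}\|\le C\sqrt d.$$

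By (4) and Lemma III.1, $\|(\hat A_i-A_i)B_M\|\le C\sqrt{Dd}\le Cd$. Substituting this bound, (15), (17) and (18) into (13) proves (14). ∎

Two choices of $d$ are of interest. The second uses no information about the system.

**Corollary IV.1.** Let $b$ be a transient bound. Each of the following bounds holds with probability at least $1-\delta$.

(a) If $M\ge C(n\ln(2nb)+\ln(1/\delta))$, and $d$ is a suitable constant multiple of $n\ln(2bM)+\ln(1/\delta)$, then

$$\|\tilde A_i-A_i\|\le C\left(\sqrt{\frac{n+\ln(1/\delta)}M}+\frac{n\ln(2nb)}M\right).\tag{19}$$

(b) If $M\ge C(n\ln^2(2nb)+\ln(1/\delta))$ and $d=\sqrt{Mp}$, then

$$\|\tilde A_i-A_i\|\le C\sqrt{\frac{n+\ln(1/\delta)}M}.\tag{20}$$

*Proof.* By (5), $\ln(2gM)\le3\ln(2bM)=3\ln(2nb)+3\ln(M/n)$. Since $\ln x=o(\sqrt x)$ as $x\to\infty$, the hypothesis of Theorem IV.1 holds in both cases. Part (b) is then immediate. For (a), use $n\ln(M/n)\le\sqrt{nM}$ and $\ln(1/\delta)\le\sqrt{Mp}$. ∎

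## V. Dependence on the switching strategy

The switching strategy enters (10), (19) and (20) only through $b$. We now bound $b$ for the three classes considered in [1]. Let $\sigma_{\max}\triangleq\max\{1,\|A_1\|,\dots,\|A_s\|\}$.

### A. Arbitrary switching

**Corollary V.1.** Suppose that every product of $h$ modes has norm at most $1$. Then Theorem III.1 and Corollary IV.1 hold for every switching signal with $b=\sigma_{\max}^{h-1}$.

*Proof.* Any product consists of blocks of length $h$ and at most $h-1$ further factors. ∎

### B. Minimum dwell time

**Corollary V.2.** Suppose that $\|A_j^k\|\le\bar c\,\bar\rho^{\,k}$ for all $j,k$, where $\bar c\ge1>\bar\rho>0$. If the dwell time is at least $\tau^\star$ and $\bar c\,\bar\rho^{\,\tau^\star}\le1$, then Theorem III.1 and Corollary IV.1 hold with $b=\bar c^{\,2}$.

*Proof.* Split a product at the switching times. The first and last pieces have norm at most $\bar c$, and all other pieces have norm at most $1$. ∎

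For both classes, the rate in [1] under marginal stability is $\sqrt{(\ln N)/M}$. Here it is $1/\sqrt M$. In Corollary V.2, the bound also does not deteriorate as $\bar\rho\to1$.

### C. Average dwell time

The average dwell time conditions of [1, Section V] allow unstable modes. They are designed to make the transition matrix over each window $[(j-1)h,jh)$ non-expansive, and this is the only property we need.

**Corollary V.3.** If $\|A_{(jh-1:(j-1)h)}\|\le1$ for every $j$, then Theorem III.1 and Corollary IV.1 hold with $b=\sigma_{\max}^{2h}$.

*Proof.* Any time interval consists of complete windows and at most two incomplete ones. ∎

For fixed $n$, $\delta$ and modes, the bound of [1] has order $\sqrt{(h+\ln N)/M}$. The corrected estimator has error $O(1/\sqrt M+h/M)$. Thus $h$ can be as large as $\sqrt M$ with no loss in the rate.

## VI. Lower bounds

In this section $x_0=0$, the noise is Gaussian, mode $1$ is estimated, and all constants are absolute.

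### A. The LS estimator

We use long pauses between visits to make all but one of the regressors act as deterministic nuisance variables. Eliminating these variables biases the remaining coefficient, as fixed effects do in dynamic panel models [18].

**Lemma VI.1.** Let $e_t\sim\mathcal N(0,I)$, and consider switching signals indexed by an integer $\tau$, each with $M\ge n$ visits to mode $1$. Let $y$ be a fixed column of $Z$, and let $\zeta$ be the first column of $E$. Let $Q_\tau$ be the orthogonal projector onto the orthogonal complement of the other columns of $Z$. Suppose that $Q_\tau$ converges in probability to a deterministic $Q$ as $\tau\to\infty$, and that there are $\mu,\nu>0$ such that for all $\tau$,

$$\mathbb E(\zeta^\top Qy)\le-\mu,\qquad\mathbb E\|Qy\|^2\le\nu\le\mu^2/64.$$

Suppose also that $\sup_\tau\mathbb E\|y\|^2<\infty$. Then, for large $\tau$, we have $\|\hat A_1-A_1\|\ge\mu/(9\nu)$ with probability at least $1/2$.

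*Proof.* Each $z_k$ has a conditional density given the earlier regressors, so $Z$ has full column rank almost surely. By the partial regression formula, one entry of $\hat A_1-A_1$ equals $\zeta^\top Q_\tau y/\|Q_\tau y\|^2$.

Stack the noise into a standard Gaussian vector $\omega$, and write $\zeta=P\omega$ and $Qy=L\omega$, where $PP^\top=I$. Then $\operatorname{Var}(\zeta^\top Qy)\le2\|P^\top L\|_F^2\le2\nu$. By the inequalities of Chebyshev and Markov, with probability at least $1-\frac18-\frac14$ we have $|\zeta^\top Qy|\ge\mu/2$ and $\|Qy\|^2\le4\nu$. Replacing $Q$ by $Q_\tau$ changes both quantities by amounts that tend to zero in probability. ∎

**Theorem VI.1.** Let $n\ge4$, $b\ge2$ and $M\ge Cn\ln b$. There are a system with at most four modes and noise $\mathcal N(0,I)$, and a switching signal with transient bound $b$ and $|\mathcal T_1|=M$, such that with probability at least $1/2$,

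$$\|\hat A_1-A_1\|\ge c\sqrt{\frac{n\ln(bM/n)}M}.\tag{21}$$

If $b\le M/n$, the modes can be chosen to depend only on $n$, with all their products of norm at most $\sqrt2$.

*Proof.* Put $\Lambda=M/n$, which exceeds a large constant. In each of two cases, we verify the hypotheses of Lemma VI.1 with

$$\mu\ge c\sqrt{nrM},\qquad\nu=6M,\qquad\text{for some }r\ge c\ln(b\Lambda).\tag{22}$$

Since $r$ is large, $\mu^2\ge64\nu$ then holds, and (21) follows.

*Case 1: $b\le\Lambda$.* Here the bias accumulates over many time scales, as in the inconsistency example of [17]. Let $n'=\lfloor n/2\rfloor$ and $J=n'-1$, so that $n/5\le J\le n/2$. Split the state as $(x',x'')\in\mathbb R^{n-n'}\times\mathbb R^{n'}$. With $S=[I_{n'}\ \ 0]$ and $\Pi=\operatorname{diag}(0,1,\dots,1)$, define

$$A_1=I,\qquad A_2=\begin{bmatrix}I&0\\0&I/2\end{bmatrix},\qquad A_3=\begin{bmatrix}I&0\\S&0\end{bmatrix},\qquad A_4=\begin{bmatrix}\Pi&0\\0&0\end{bmatrix}.$$

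No mode increases $\max\{\|x'\|,\|x''\|\}$, so every product has norm at most $\sqrt2$.

Let $r=\lfloor\frac14\log_2\Lambda\rfloor$, and let $\kappa$ be the largest multiple of $r$ with $r\kappa^2\le\Lambda$. Then $\kappa\ge\frac12\sqrt{\Lambda/r}\ge2^r$.

A *burst* consists of $\tau$ steps of mode 2, one step of mode 4, and then stages $j=r,r-1,\dots,1$. Stage $j$ has $2^j\kappa/r$ rounds. Each round consists of one step of mode 3, $j$ steps of mode 2, and $r$ steps of mode 1. Thus stage $j$ contains $2^j\kappa$ visits and lasts at most $3\cdot2^j\kappa$ steps.

The signal has three parts:

1. repetitions of the pair of modes $(4,1)$, whose visits we call fillers;
2. $J$ bursts;
3. $n-n'$ final visits, each preceded by $\tau^2$ steps of mode 2.

The last two parts contain at most $n\Lambda^{3/4}+n<M$ visits. The number of fillers is chosen to make the total $M$.

Let $y$ be the column of $Z$ for the first coordinate of $x''$. To each burst associate a vector $\psi\in\mathbb R^M$ that equals $2^{-j}$ at the visits of its stage $j$ and vanishes outside the burst.

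We first identify $Q$. Divide the $x'$-columns of $Z$ by $\tau$. They converge in law to a matrix supported on the final $n-n'$ rows, where it is an almost surely invertible Gaussian matrix. Divide the last $J$ of the $x''$-columns by $\sqrt\tau$. They converge in law to the matrix formed by the $J$ vectors $\psi$, multiplied by an almost surely invertible Gaussian matrix. In both cases, the rows of the Gaussian matrix are partial sums of independent standard Gaussian vectors. The projector onto a column space is continuous at matrices of full column rank. Therefore $Q_\tau\to Q$ in probability, where $Q$ projects out the $J$ vectors $\psi$ and the final $n-n'$ coordinates.

Let $W_t$ be the first coordinate of $x'_t$. It is reset by mode 4 and is a standard random walk during the stages. Index the entries of $y,\zeta,\psi$ by visit times. For a visit $t$ in a round that starts at time $t'$,

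$$y_t=\psi_tW_{t'}+\chi_t,$$

where $\chi_t$ is centered, independent of the first noise coordinate, and has variance at most $2r$. At fillers and final visits, $y_t$ has variance bounded uniformly in $\tau$. Hence $\sup_\tau\mathbb E\|y\|^2<\infty$.

Since $\mathbb E(\zeta_ty_t)=0$ at every visit, and the vectors $\psi$ have disjoint supports,

$$-\mathbb E(\zeta^\top Qy)=\sum_{\text{bursts}}\frac{\mathbb E[(\psi^\top\zeta)(\psi^\top y)]}{\|\psi\|^2}.\tag{23}$$

For visits $l,t$ in one burst, $\mathbb E(\zeta_ly_t)$ equals $\psi_t$ if $l<t'$ and is zero otherwise. Keeping only $l$ in stages $r,\dots,2$ and $t$ in stage $1$, each numerator in (23) is at least $(r-1)\kappa\cdot\kappa/2$. Also $\|\psi\|^2\le\kappa$. We may thus take $\mu=Jr\kappa/4\ge c\sqrt{nrM}$.

Let $W^*$ be the value of $W$ at the end of a burst. In stage $j$, we have $\mathbb E(W^*-W_{t'})^2\le6\cdot2^j\kappa$. Summing over the burst gives

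$$\sum_t\mathbb E(y_t-\psi_tW^*)^2\le\sum_{j=1}^r2^j\kappa\,(6\cdot2^{-j}\kappa+2r)\le10r\kappa^2\le10\Lambda.$$

Each filler has $\mathbb Ey_t^2=1$. Since $Q$ annihilates each $\psi$ and the final coordinates, $\mathbb E\|Qy\|^2\le10J\Lambda+M\le6M$. This proves (22).

*Case 2: $b>\Lambda$.* This case builds on the inconsistency of LS for explosive multiples of the identity [3], [19]. Put

$$r=\lfloor\ln b\rfloor,\qquad\kappa=\lfloor\sqrt{\Lambda/r}\rfloor\ge2,\qquad\lambda=e^{1/\kappa},\qquad L=r\kappa,\qquad J=n-1.$$

Take $A_1=\lambda I$, $A_2=\operatorname{diag}(0,1,\dots,1)$ and $A_3=0$. A burst now consists of one step of mode 3, $\tau$ steps of mode 2, and $L$ steps of mode 1. The signal has $J$ bursts, which contain $JL\le M/2$ visits, followed by filler pairs $(3,1)$. All transition matrices have norm at most $\lambda^L\le b$.

Let $y$ be the first column of $Z$, and let $\psi_l=\lambda^l$ at visit $l$ of a burst. Dividing the other columns by $\sqrt\tau$ shows, as above, that $Q_\tau$ converges to the projector $Q$ that projects out the $J$ vectors $\psi$.

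Within a burst, $y_l=\sum_{j=0}^{l-1}\lambda^{l-1-j}\zeta_j$, where $\zeta_0$ is the first noise coordinate just before the first visit. The law of $y$ does not depend on $\tau$. As the weights $\lambda^{2l}$ increase with $l$,

$$\mathbb E[(\psi^\top\zeta)(\psi^\top y)]=\frac1\lambda\sum_{l=1}^L(l-1)\lambda^{2l}\ge\frac{L-1}{2\lambda}\|\psi\|^2\ge\frac L8\|\psi\|^2.$$

By (23), we may take $\mu=JL/8\ge c\sqrt{nrM}$. Moreover,

$$y_l-\psi_l\sum_{j=0}^L\lambda^{-1-j}\zeta_j=-\sum_{j=l}^L\lambda^{l-1-j}\zeta_j$$

has variance at most $1/(\lambda^2-1)\le\kappa/2$. Hence $\mathbb E\|Qy\|^2\le JL\kappa/2+M\le2M$, which proves (22). ∎

For $M\ge n^2$ and fixed $\delta<1/2$, the bounds (10) and (21) agree up to a constant. On the fixed marginally stable system of Case 1, the worst-case LS error exceeds the error (20) of the corrected estimator by a factor of order $\sqrt{\ln M}$.

### B. Arbitrary estimators

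**Theorem VI.2.** Let $n\ge4$, $b\ge2$, $\delta\le1/8$ and $M\ge C(n\ln b+\ln(1/\delta))$. For every estimator $\check A_1$, there are a two-mode system, a signal with transient bound $b$ and $|\mathcal T_1|=M$, and i.i.d. noise $\mathcal N(0,\Sigma)$ with $I\le\Sigma\le4I$, such that with probability greater than $\delta$,

$$\|\check A_1-A_1\|\ge c\left(\sqrt{\frac{n+\ln(1/\delta)}M}+\frac{n\ln b}M\right).\tag{24}$$

The first term is also a lower bound when $\Sigma=I$ is known.

*Proof.* It suffices to treat each term separately. Throughout, $A_2=0$.

The first term follows from standard testing arguments [20], as in [2]. Take $\Sigma=I$ and alternate modes 2 and 1. The data are then $M$ independent regression samples, and the Kullback–Leibler divergence between two candidates is $M\|A_1-A_1'\|_F^2/2$. Let $A_1$ have first column $\gamma u$, with $\|u\|\le1$, and let its other columns vanish.

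The unit ball contains at least $4^n$ points at mutual distance at least $1/4$. For $\gamma^2=n/(8M)$, their pairwise divergences are at most $n/4$. Fano's inequality gives an error of at least $\gamma/8$ with probability at least $1/2$.

Next, compare $u=0$ with a unit vector, using $\gamma^2=\ln(1/\delta)/(2M)$. The Bretagnolle–Huber inequality gives an error of at least $\gamma/2$ with probability at least $\delta^{1/4}/4>\delta$. All these candidates have $\|A_1\|\le1$.

For the second term, we reflect an unstable eigenvalue into the unit disk along a random direction. Let $J=\lfloor n/4\rfloor$ and $\lambda=b^{J/(2M)}\in(1,2]$. Use $J$ bursts, where burst $j$ has one step of mode 2 and $L_j\le2M/J$ steps of mode 1, with $\sum_jL_j=M$. For unit vectors $u$, consider the models

$$\begin{aligned}\mathbb P_0:&\quad A_1=\lambda I,&&\Sigma=I,\\\mathbb P_u:&\quad A_1=\lambda I-(\lambda-\lambda^{-1})uu^\top,&&\Sigma=I-(1-\lambda^{-2})uu^\top.\end{aligned}$$

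They all have transient bound $b$. Multiplying the states by $2$ puts their covariances between $I$ and $4I$ without changing the estimation problem.

The components orthogonal to $u$ have the same law under $\mathbb P_0$ and $\mathbb P_u$, and they are independent of the component along $u$. Let $y_1,\dots,y_{L_j+1}$ be the latter component of the states produced in burst $j$, and put $y_0=0$. Then

$$\sum_{l=0}^{L_j}\big[(\lambda y_{l+1}-y_l)^2-(y_{l+1}-\lambda y_l)^2\big]=(\lambda^2-1)y_{L_j+1}^2.$$

Put $\beta_j=\lambda^{L_j+1}$. Under $\mathbb P_0$, the last state of burst $j$ is $\sqrt{(\beta_j^2-1)/(\lambda^2-1)}\,\omega_j$, with independent $\omega_j\sim\mathcal N(0,I)$. The likelihood ratio is therefore

$$\mathcal L_u\triangleq\frac{d\mathbb P_u}{d\mathbb P_0}=\prod_{j=1}^J\beta_j\exp\Big(-\frac{\beta_j^2-1}2(u^\top\omega_j)^2\Big).$$

Gaussian integration gives

$$\mathbb E_0(\mathcal L_u\mathcal L_{u'})=\prod_{j=1}^J\big(1-(1-\beta_j^{-2})^2(u^\top u')^2\big)^{-1/2}\le\big(1-(u^\top u')^2\big)^{-J/2}.$$

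Let $u,u'$ be independent and uniform on the sphere, and let $\bar{\mathbb P}$ be the mixture of the $\mathbb P_u$. We have $u^\top u'=\sin\theta$, where $\theta$ has density proportional to $\cos^{n-2}\theta$ on $[-\pi/2,\pi/2]$. The Wallis integrals $\mathcal I_k=\int_{-\pi/2}^{\pi/2}\cos^k\theta\,d\theta$ satisfy $2\pi/(k+1)\le\mathcal I_k^2\le2\pi/k$. Hence

$$1+\chi^2(\bar{\mathbb P},\mathbb P_0)\le\frac{\mathcal I_{n-2-J}}{\mathcal I_{n-2}}\le\sqrt{\frac{n-1}{n-2-J}}\le\sqrt3.$$

The total variation distance between $\bar{\mathbb P}$ and $\mathbb P_0$ is thus less than $1/2$. Every alternative matrix is at distance $\lambda-\lambda^{-1}$ from $\lambda I$. So, under $\mathbb P_0$ or under some $\mathbb P_u$, the error is at least

$$\frac{\lambda-\lambda^{-1}}2\ge\ln\lambda=\frac{J\ln b}{2M}$$

with probability at least $1/4$. ∎

The upper bound (19) exceeds (24) only by the term $n\ln(2n)/M$. This term is absorbed whenever $M\ge n\ln^2n$ or $b\ge n$. In either case, under the hypotheses of Theorem VI.2 and Corollary IV.1(a), the corrected estimator is minimax optimal simultaneously in $n$, $M$, $b$ and $\delta$.

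## VII. CONCLUSIONS

Under deterministic switching, the accuracy with which a mode can be identified is governed by its number of visits and by the transient bound, and not by the length of the experiment. The LS estimator loses a multiplicative logarithmic factor in the worst case, even for marginally stable systems. A correction with the same order of computational cost removes this factor and moves the effect of the switching parameters into a term of order $1/M$.

Some questions remain open. The upper and lower bounds may differ by a logarithmic factor in $n$ when $M<n\ln^2n$. The necessity of the term $n\ln(b)/M$ has been proved only for an unknown noise covariance. Finally, the analysis does not cover switching that depends on the state.

## References

[1] S. Shi, O. Mazhar, and B. De Schutter, "Finite-sample analysis of identification of switched linear systems with arbitrary or restricted switching," arXiv:2203.09862, 2022.

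[2] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," in *Conference on Learning Theory*, 2018.

[3] T. Sarkar and A. Rakhlin, "Near optimal finite time identification of arbitrary linear dynamical systems," in *International Conference on Machine Learning*, 2019.

[4] Y. Jedra and A. Proutiere, "Finite-time identification of stable linear systems: Optimality of the least-squares estimator," in *IEEE Conference on Decision and Control*, 2020.

[5] Y. Zhou and S. Tu, "CLT-optimal parameter error bounds for linear system identification," arXiv:2604.21270, 2026.

[6] Y. Sattar, Z. Du, D. A. Tarzanagh, L. Balzano, N. Ozay, and S. Oymak, "Identification and adaptive control of Markov jump systems: Sample complexity and regret bounds," arXiv:2111.07018, 2021.

[7] B. Sayedana, M. Afshari, P. E. Caines, and A. Mahajan, "Strong consistency and rate of convergence of switched least squares system identification for autonomous Markov jump linear systems," Les Cahiers du GERAD G-2023-05, 2023.

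[8] N. Musavi and G. E. Dullerud, "Finite-time sample complexity analysis of least square identifying stochastic switched linear system," in *SICE Annual Conference*, 2023.

[9] S. G. W. Wang and H. Tyagi, "Learning switched non-linear dynamical systems from a single trajectory," arXiv:2607.23502, 2026.

[10] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Advances in Neural Information Processing Systems*, 2011.

[11] L. Simpson, K. Baumgärtner, J. Köhler, and M. Diehl, "Finite-sample bounds for multi-output system identification," arXiv:2603.19073, 2026.

[12] F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy, "Self-normalized martingales and uniform regret bounds for linear regression," arXiv:2605.01628, 2026.

[13] Y. Deshpande, L. Mackey, V. Syrgkanis, and M. Taddy, "Accurate inference for adaptive linear models," in *International Conference on Machine Learning*, 2018.

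[14] K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, and M. J. Wainwright, "Near-optimal inference in adaptive linear regression," arXiv:2107.02266, 2021.

[15] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027, 2010.

[16] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific Journal of Mathematics*, vol. 6, pp. 1–8, 1956.

[17] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *The Annals of Statistics*, vol. 10, pp. 154–166, 1982.

[18] S. Nickell, "Biases in dynamic models with fixed effects," *Econometrica*, vol. 49, pp. 1417–1426, 1981.

[19] P. C. B. Phillips and T. Magdalinos, "Inconsistent VAR regression with common explosive roots," *Econometric Theory*, vol. 29, pp. 808–837, 2013.

[20] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
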